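\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\KL}{D}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathcal R}
\newcommand{\LL}{\mathcal L}
\newcommand{\J}{\mathcal J}
\newcommand{\ind}{\mathbf 1}
\newcommand{\N}{\mathbb N}
\title{Minimax Interpolation for Stationary Renewal Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Predicting the next symbol of a stationary binary renewal process from $n$
observations has minimax Kullback--Leibler risk of order $n^{-1/2}$. We ask
what happens when the unknown symbols lie inside the record. One symbol
missing from the middle has minimax risk of order $n^{-1/3}$, and the $d$th
symbol from the nearer end has risk of order
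$\min\{\sqrt{d/n},n^{-1/3}\}$. The hardest set of $k$ missing symbols has
joint risk of order $\min\{kn^{-1/3},\sqrt k\}$. We also find the order for
every block of consecutive symbols, and give an explicit formula that is
accurate within a factor $O(\log 2k)$ for every set. A single
polynomial-time rule attains all the upper bounds. The interarrival law is
only assumed to have a finite mean.
\end{abstract}

\section{Problem and contribution}
Let $\mu$ be a law on $\N=\{1,2,\ldots\}$ with finite mean $m_\mu$ and tail
$R_\mu(j)=\sum_{i\ge j}\mu(i)$. Its stationary renewal process
$(X_i)_{i\in\mathbb Z}$ is the binary process with $P(X_i=1)=1/m_\mu$ in
which, given $X_i=1$, the gaps between successive ones on both sides of $i$
are independent with law $\mu$. Write $\R$ for the class of these processes.

Fix a set $S\subseteq[n]=\{1,\ldots,n\}$ of $k\ge1$ missing positions, and
observe $Y=X_{[n]\setminus S}$. A rule $q$ assigns a law $q(\cdot\mid Y)$ to
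the missing symbols. Using natural logarithms, put
\[
 \LL_S(P,q)=\E_P\KL\bigl(P(X_S\in\cdot\mid Y)\,\|\,q(\cdot\mid Y)\bigr),
 \qquad
 \LL_n^*(S)=\inf_q\sup_{P\in\R}\LL_S(P,q).
\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

Two cases are known. Csisz\'ar and Shields \cite{cs96} showed that the
redundancy $\LL_n^*([n])$ has order $\sqrt n$. Han, Jiang, and Wu
\cite[Theorem 4]{hjw24} proved
\begin{equation}
 \LL_n^*(\{n\})\asymp n^{-1/2},                       \label{eq:next}
\end{equation}
and Chen and Ma \cite{cm26} attained this order in polynomial time. In both
cases a missing symbol costs about $n^{-1/2}$. We show that the cost depends
polynomially on where the missing symbols are, and we determine how.

Call $d(i)=\min\{i,n+1-i\}$ the \emph{depth} of position $i$. The letters
$H$ and $K$ always denote powers of two. Let $\J_K$ be the partition of $\N$
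into the intervals
\[
 [1,2),\ [2,4),\ \ldots,\ [K/2,K),\qquad [K,2K),\ [2K,3K),\ [3K,4K),\ \ldots.
\]
For an interval $J$, let $k_J$ count the $i\in S$ with $d(i)\in J$. Define
\begin{equation}
 \Phi_K(S)=\sum_{J\in\J_K}\min\Bigl\{\frac{k_J}K,\frac{K|J|}n\Bigr\},
 \qquad K=1,2,4,\ldots.                               \label{eq:Phi}
\end{equation}

\begin{theorem}\label{thm:main}
There is an explicit rational-valued rule $q$ such that, for all $n$ and all
nonempty $S\subseteq[n]$,
\[
 \max_K\Phi_K(S)\lesssim\LL_n^*(S)\le\sup_{P\in\R}\LL_S(P,q)
 \lesssim\sum_K\Phi_K(S)\lesssim\log(2k)\max_K\Phi_K(S).
\]
Each probability $q(x_S\mid y)$ can be computed exactly in time polynomial
in $n$.
\end{theorem}

In the following cases the logarithmic factor disappears.

\begin{theorem}\label{thm:orders}
The following orders hold uniformly in all parameters and are attained by
$q$.
\begin{enumerate}
\item[(a)] For one missing symbol,
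\[
 \LL_n^*(\{i\})\asymp\min\bigl\{\sqrt{d(i)/n},\ n^{-1/3}\bigr\}.
\]
\item[(b)] If $S$ consists of $k$ consecutive positions and its largest
depth is $d$, then
\[
 \LL_n^*(S)\asymp\frac k{\sqrt n}
   +\min\bigl\{\sqrt{kd/n},\ (k^2/n)^{1/3}\bigr\}.
\]
\item[(c)] Both the maximum and the average of $\LL_n^*(S)$ over sets of
size $k$ have order
\[
 \min\bigl\{kn^{-1/3},\ \sqrt k\bigr\}.
\]
\end{enumerate}
\end{theorem}

The exponent $1/3$ has a short explanation. Suppose that the nearest
observed ones lie at distances $\alpha$ and $\beta$ on either side of a
single missing symbol. The odds that it is a one are
$\mu(\alpha)\mu(\beta):\mu(\alpha+\beta)$. If the gaps are spread over about
$K$ values of size about $K$, the product is near $K^{-2}$. The record
contains about $n/K$ gaps, so it cannot distinguish $\mu(\alpha+\beta)=0$
from $\mu(\alpha+\beta)=K/n$. At $K=n^{1/3}$ this uncertainty causes a
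constant loss when the symbol is a one, which happens with probability
about $1/K$.

We take the type-uniform code from \cite{cs96} and the algorithm for its
prefix marginals from \cite{cm26}. We use \eqref{eq:next} only for the lower
bound at the two end positions. The new parts are the interpolation rule,
its analysis, and the lower bound at all other positions.

\section{Classical renewal types}
A word $x\in\{0,1\}^N$ with ones exactly at $i_1<\dots<i_r$, $r\ge1$, has
probability
\begin{equation}
 P(x)=\frac1{m_\mu}R_\mu(i_1)\,\mu(i_2-i_1)\cdots\mu(i_r-i_{r-1})\,
      R_\mu(N+1-i_r).                                 \label{eq:word}
\end{equation}
In particular the process is reversible. The \emph{type} of $x$ consists of
$i_1$, $i_r$ and the multiset of gaps; the zero word forms its own type. Let
$M_N$ be the number of types. The law $Q_N$ chooses a type uniformly and
then a word of that type uniformly. For a shorter word $u$, write $Q_N(u)$
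for the probability of the prefix $u$.

\begin{lemma}[Known facts {\cite[Lemmas 1--2, Sections 3.1 and 3.3]{cm26}}]
\label{lem:code}
We have $\log M_N\le\pi\sqrt{2N/3}+2\log(N+1)$. For each prefix $u$, the
number $N!M_NQ_N(u)$ is a positive integer with $O(N\log(N+1))$ bits. It can
be computed in $O(N^3)$ arithmetic operations and polynomial bit time.
\end{lemma}

A law $P'$ on $\{0,1\}^N$ that is constant on types gives a word at most the
reciprocal of the size of its type. Summing over completions, we get
\begin{equation}
 P'(u)\le M_NQ_N(u)\quad\text{for every prefix }u.    \label{eq:dom}
\end{equation}
By \eqref{eq:word}, this applies to every $P\in\R$ and also to
$P(\cdot\mid X_1=1)$.

\section{Filling cells from a random pivot}
The observed ones cut the record into conditionally independent pieces. The
rule fills one piece without training data and then works outward, so that
each later piece is adjacent to a stretch with no missing symbols.

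\subsection{Cells}
The \emph{anchors} are the positions of the observed ones, together with $0$
and $n+1$. A \emph{pair} is any $(a,b)$ with $0\le a<b\le n+1$ and
$a,b\notin S$. It is a \emph{cell} if $a$ and $b$ are consecutive anchors.
A \emph{filling} of the pair is a set $z\subseteq S\cap(a,b)$, which
specifies the hidden ones between $a$ and $b$.

Let $(a,b)\ne(0,n+1)$ and let $\nu$ be a law on $\N$. List
$\{a\}\cup z\cup\{b\}$ in increasing order. Define $w_z^\nu$ as the product
of $\nu(j)$ over the successive differences $j$, with $R_\nu(j)$ in place of
$\nu(j)$ for a difference involving $0$ or $n+1$. By \eqref{eq:word} and the
renewal property,
\begin{equation}
 P\bigl((a,b)\text{ is a cell with filling }z\bigr)=w_z^\mu/m_\mu.
                                                      \label{eq:cell}
\end{equation}
Moreover, if $Y$ contains a one, the fillings of its cells are conditionally
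independent given $Y$, with probabilities proportional to $w_z^\mu$. These
weights are unchanged if $\mu$ is replaced by the law $\bar\mu$ of
$\min\{T,n\}$, where $T\sim\mu$.

For every pair, including $(0,n+1)$, let $p_{ab}$ be the probability that it
is a cell with a nonempty filling.

\begin{lemma}[Length budget]\label{lem:budget}
There are numbers $p^i_{ab}\ge0$, $i\in S$, vanishing unless $a<i<b$, such
that
\[
 p_{ab}\le\sum_{i\in S}p^i_{ab},\qquad \sum_{(a,b)}(b-a)p^i_{ab}=2.
\]
In particular $\sum_{(a,b)}(b-a)p_{ab}\le2k$.
\end{lemma}
\begin{proof}
When $X_i=1$, let $\Gamma_i$ be the total length of the two gaps adjacent to
$i$ in the two-sided process. Otherwise let $\Gamma_i=0$. Then
$\E\Gamma_i=2m_\mu/m_\mu=2$. For $a<i<b$ put
\[
 p^i_{ab}=\E\bigl[\Gamma_i\ind\{(a,b)\text{ is a cell}\}\bigr]/(b-a).
\]
The equality holds because $i$ lies in exactly one cell. The inequality
holds because a cell with a nonempty filling is covered by the gaps adjacent
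to its hidden ones.
\end{proof}

\subsection{The rule}
\paragraph{Algorithm 1: fill a cell without training data.}
Input a cell $(a,b)$.
\begin{enumerate}
\item For a filling $z$, let $\omega_z$ be the resulting word on
$[a,b]\cap[n]$, regarded as a prefix for $Q_n$.
\item Let $\kappa(z)$ be the product, over the missing positions of the
cell, of the $Q_n$-conditional probability of that symbol of $\omega_z$
given all earlier symbols of $\omega_z$.
\item Assign to $z$ the probability
$\bigl(n\ind\{z=\emptyset\}+\kappa(z)\bigr)/(n+1)$.
\end{enumerate}
Here $\kappa$ is a probability law on fillings. It omits the factors of
$Q_n(\omega_z)$ at observed positions, so $\kappa(z)\ge Q_n(\omega_z)$.

\paragraph{Algorithm 2: fill a cell from a list of gaps.}
Input a cell $(a,b)\ne(0,n+1)$ and a possibly empty list $g_1,\ldots,g_L$.
Put $h=\lfloor L/2\rfloor$; we require $g_1+\dots+g_h<n$.
\begin{enumerate}
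\item With $u=1\,0^{g_1-1}1\cdots0^{g_h-1}1$, define a positive law on $[n]$
by
\[
 \nu(j)=Q_{2n}(0^{j-1}1\mid u)\quad(j<n),\qquad
 \nu(n)=Q_{2n}(0^{n-1}\mid u).
\]
Set $v_z=w_z^\nu$ for every nonempty filling $z$.
\item Let $B$ count the gaps among $g_{h+1},\ldots,g_{2h}$ that equal $b-a$.
If $a=0$ or $b=n+1$, count instead those that are at least $b-a$. Set
$v_\emptyset=(B+1)/(h+1)$.
\item Assign probabilities proportional to $v_z$.
\end{enumerate}

\paragraph{Algorithm 3: fill the record.}
For each \emph{pivot} $t\in\{0,\ldots,n\}$ define a law $q_t$ as follows.
\begin{enumerate}
\item Fill the \emph{central cell}, the one with $a\le t<b$, by Algorithm~1.
\item Fill the cells with $a>t$ from left to right by Algorithm~2. For
$(a,b)$, use the gaps with both ends in $[t+1,a]$, listed backward from $a$.
\item Fill the cells with $b\le t$ from right to left by Algorithm~2. For
$(a,b)$, use the gaps with both ends in $[b,t]$, listed forward from $b$.
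\end{enumerate}
Each list uses only observed symbols and cells already filled. The rule of
Theorem~\ref{thm:main} is $q=(n+1)^{-1}\sum_{t=0}^nq_t$.

\subsection{Bit complexity}
The normalization in Algorithm~2 does not require listing fillings. For
$i\in S\cap(a,b)$ in increasing order, compute
\[
 f(i)=\nu(i-a)+\sum_{i'\in S\cap(a,i)}f(i')\nu(i-i').
\]
Then $\sum_{z\ne\emptyset}v_z=\sum_if(i)\nu(b-i)$, with tails substituted at
$0$ and $n+1$ as before. A cell needs $O(b-a)$ prefix marginals, and the
cell lengths sum to $n+1$. Thus $q(x_S\mid y)$ needs $O(n^2)$ prefix
marginals and $O(n^5)$ arithmetic operations in total. Within a cell, the
values of $\nu$ share a denominator with $O(n\log(n+1))$ bits, and each
weight has at most $n+1$ factors. All intermediate fractions therefore have
polynomially many bits. This proves the computational claim of
Theorem~\ref{thm:main}.

\section{Risk of the rule}
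\subsection{Two inequalities for cell weights}
Put $\ell(x,y)=x\log(x/y)-x+y\ge0$. By the log-sum inequality, $\ell$ is
subadditive in the pair $(x,y)$. The first lemma controls all nonempty
fillings at once, whatever the shape of $S$.

\begin{lemma}[Nonempty fillings]\label{lem:chains}
For every positive law $\nu$ on $[n]$,
\[
 \sum_{(a,b)\ne(0,n+1)}\ \sum_{z\ne\emptyset}\ell(w_z^{\bar\mu},w_z^\nu)
 \le2k\,\KL(\bar\mu\|\nu).
\]
\end{lemma}
\begin{proof}
A \emph{chain} is an integer sequence $a<i_1<\dots<i_r<b$ with $r\ge1$,
interior points in $S$, and $a,b\in\mathbb Z\setminus S$. Its weight under a
law is the product of the probabilities of its steps. Each $w_z$ is either a
chain weight or a sum of chain weights over $a\le0$ or over $b\ge n+1$. No
chain is used twice. By subadditivity and nonnegativity, it suffices to
bound the sum of $\ell$ over all chains.

Let $r_j=|S\cap(S-j)|$. There are $2k-r_j$ steps of length $j$ with at least
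one end in $S$. The chains using a given such step have total
$\bar\mu$-weight $\bar\mu(j)$. Indeed, they are obtained by extending the
step in each direction until the first point outside the finite set $S$, and
the extensions in each direction have total weight one.

Every chain has exactly one step from outside $S$ into $S$, and there are
$k-r_j$ such steps of length $j$. The total weight of all chains is
therefore $\sum_j(k-r_j)\bar\mu(j)$, and likewise for $\nu$. Hence the sum
of $\ell$ over chains equals
\[
 \sum_j(2k-r_j)\bar\mu(j)\log\frac{\bar\mu(j)}{\nu(j)}
 +\sum_j(k-r_j)\bigl(\nu(j)-\bar\mu(j)\bigr).
\]
Adding $k\sum_j(\nu(j)-\bar\mu(j))=0$ turns this into
$\sum_j(2k-r_j)\ell(\bar\mu(j),\nu(j))$, which is at most
$2k\KL(\bar\mu\|\nu)$.
\end{proof}

The second lemma shows that the error in the weight of the empty filling
matters little when the nonempty fillings are rare.

\begin{lemma}[The empty filling]\label{lem:empty}
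Fix weights $w_z\ge0$ with $w_\emptyset\le1$, and weights $v_z>0$ for
$z\ne\emptyset$. Let $v_\emptyset=(B+1)/(h+1)$, where $B$ is binomial with
parameters $h$ and $w_\emptyset$. Put
\[
 G=\sum_{z\ne\emptyset}w_z,\qquad
 \Delta=\sum_{z\ne\emptyset}\ell(w_z,v_z),\qquad
 \Lambda=\sum_zw_z\log\frac{w_z/\sum_{z'}w_{z'}}{v_z/\sum_{z'}v_{z'}}.
\]
Then $\Lambda\ge0$ and
\[
 \E\Lambda\le\Delta+2G\log\Bigl(1+\frac1{(h+1)G}\Bigr),
\]
where the last term is zero if $G=0$.
\end{lemma}
\begin{proof}
Write $w=w_\emptyset$, $v=v_\emptyset$, $V=\sum_{z\ne\emptyset}v_z$ and
$\epsilon=1/(h+1)$. We may assume $w+G>0$. The quantity $\Lambda$ is $w+G$
times a divergence, so it is nonnegative. Rearranging,
\[
 \Lambda=\Delta+G-V+w\log\frac{w+Vw/v}{w+G}+G\log\frac{v+V}{w+G}.
\]
We have $\E(w/v)=1-(1-w)^{h+1}\le1$ and $\E v\le w+\epsilon$. Jensen's
inequality gives
\[
 \E\Lambda\le\Delta+G-V+w\log\frac{w+V}{w+G}
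 +G\log\frac{w+\epsilon+V}{w+\epsilon+G}
 +G\log\frac{w+\epsilon+G}{w+G}.
\]
Applying $\log x\le x-1$ to the first two logarithms yields
\[
 \E\Lambda\le\Delta+(G-V)\frac G{w+G}\cdot\frac\epsilon{w+\epsilon+G}
 +G\log\Bigl(1+\frac\epsilon G\Bigr).
\]
The middle term is at most $G\epsilon/(\epsilon+G)\le G\log(1+\epsilon/G)$.
\end{proof}

\subsection{Averaging over the pivot}
Define
\[
 \eta(g)=\int_0^g\log(1+1/x)\,dx=(1+g)\log(1+g)-g\log g.
\]
This function is increasing and concave, with $\eta(0)=0$. Hence it is
subadditive, and $c\,\eta(g)\le\eta(cg)$ for $0\le c\le1$.

\begin{proposition}\label{prop:risk}
For every $P\in\R$,
\[
 \LL_S(P,q)\lesssim\frac k{\sqrt n}+\frac1n\sum_{(a,b)}\eta(2np_{ab}).
\]
\end{proposition}
\begin{proof}
By convexity it suffices to bound the average of $\LL_S(P,q_t)$ over $t$.
The log ratio of $P(X_S\mid Y)$ to $q_t(X_S\mid Y)$ is a sum over cells, in
which each list of gaps is read from the true sequence.

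\emph{Central cells.} Let $P_{ab}\ge p_{ab}$ be the probability that $(a,b)$
is a cell. By stationarity, the true conditional probability of its filling
$z$ is $P(\omega_z)/P_{ab}$. By \eqref{eq:dom}, Algorithm~1 assigns at least
$P(\omega_z)/((n+1)M_n)$ to $z$. It also assigns at least $n/(n+1)$ to
$\emptyset$. For each of the $b-a$ pivots that make it central, the pair
therefore contributes at most
\[
 \frac{P_{ab}}n+p_{ab}\log\frac{(n+1)M_n}{p_{ab}}
 \le\frac{P_{ab}}n+p_{ab}\log\bigl((n+1)^4M_n\bigr)+(n+1)^{-3}.
\]
Summed over pairs, $(b-a)P_{ab}$ gives $n+1$ and $b-a$ gives at most
$(n+1)^3$. By Lemmas~\ref{lem:code} and~\ref{lem:budget}, the average
central contribution is at most
\[
 \frac2n+\frac{2k}{n+1}\log\bigl((n+1)^4M_n\bigr)\lesssim\frac k{\sqrt n}.
\]

\emph{Other cells.} Let $T_1,T_2,\ldots$ be independent with law $\mu$. Put
$\bar T_i=\min\{T_i,n\}$, $\bar m=\E\bar T_1$, $\sigma_h=T_1+\dots+T_h$, and
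$L(r)=\max\{L:\sigma_L\le r\}$. Let $\Lambda_{ab}(L)$ be the quantity
$\Lambda$ formed from the true weights of $(a,b)$ and the weights that
Algorithm~2 computes from $T_1,\ldots,T_L$.

Given a one at the endpoint of $(a,b)$ facing the pivot, the list of gaps is
independent of the symbols in the cell. By \eqref{eq:cell}, a noncentral
pair contributes $\E\Lambda_{ab}(L(r))/m_\mu$, where $r=a-t-1$ or $r=t-b$.
Each $r\in\{0,\ldots,n-1\}$ comes from at most two pivots.

At most $\bar T_{L+1}\ind\{\sigma_L<n\}$ values of $r$ have $L(r)=L$, and
$T_{L+1}$ is independent of $T_1,\ldots,T_L$. Also the list lengths $2h$ and
$2h+1$ give the same weights. Since $\Lambda_{ab}\ge0$, the average
noncentral contribution is at most
\begin{equation}
 \frac{4\bar m}{(n+1)m_\mu}\sum_{(a,b)\ne(0,n+1)}\ \sum_{h\ge0}
 \E\bigl[\ind\{h<\tau\}\Lambda_{ab}(2h)\bigr],
 \qquad\tau=\min\{h:\sigma_h\ge n\}.                  \label{eq:stopped}
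\end{equation}
Condition on $T_1,\ldots,T_h$. This fixes the event $\{h<\tau\}$ and the law
$\nu=\nu_h$ of Algorithm~2, while $B$ is binomial with parameters $h$ and
$w_\emptyset^\mu$. Lemma~\ref{lem:empty} applies with $G=m_\mu p_{ab}$. We
sum its two terms separately.

By Lemma~\ref{lem:chains}, the terms $\Delta$ sum to at most
\[
 2k\,\E\sum_{h<\tau}\KL(\bar\mu\|\nu_h)
 =2k\,\E\log\prod_{h<\tau}\frac{\bar\mu(\bar T_{h+1})}{\nu_h(\bar T_{h+1})}.
\]
Let $u$ be the word that starts with a one and continues with the gaps
$\bar T_1,\ldots,\bar T_\tau$. Only the last of these can equal $n$, and in
that case it is written as $0^{n-1}$. The word $u$ has length less than
$2n$. The numerators multiply to $P(u\mid X_1=1)$. The denominators multiply
to $Q_{2n}(u)/Q_{2n}(1)\ge Q_{2n}(u)$. By \eqref{eq:dom}, the display is at
most $2k\log M_{2n}$.

For the second term, Wald's identity gives
$\bar m\,\E\tau=\E\sum_{i\le\tau}\bar T_i\le2n$. Comparison with an integral
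and Jensen's inequality give
\[
 \E\sum_{h<\tau}G\log\Bigl(1+\frac1{(h+1)G}\Bigr)
 \le\E\,\eta(\tau G)\le\eta\Bigl(\frac{2nm_\mu p_{ab}}{\bar m}\Bigr)
 \le\frac{m_\mu}{\bar m}\,\eta(2np_{ab}),
\]
where the last step uses $\bar m\le m_\mu$. Thus \eqref{eq:stopped} is at
most
\[
 \frac8{n+1}\Bigl(k\log M_{2n}+\sum_{(a,b)}\eta(2np_{ab})\Bigr),
\]
and Lemma~\ref{lem:code} completes the proof.
\end{proof}

\subsection{Summing over cell lengths}
Let $K_0$ be the largest power of two not exceeding $\sqrt n$. Since
$k_J\le2|J|$, definition \eqref{eq:Phi} gives
\begin{equation}
 \Phi_K(S)\le k/K\quad\text{for all }K,\qquad
 \Phi_{K_0}(S)\ge k/(4\sqrt n).                       \label{eq:base}
\end{equation}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
A pair with $p_{ab}>0$ has $K<b-a\le2K$ for exactly one $K$. Fix $K$ and
$J\in\J_K$. At most $6K|J|$ pairs of such lengths enclose a position with
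depth in $J$. To see this, consider the left half of the record. There are
$K$ choices of $b-a$. There are at most $2|J|$ choices of $a$ if $|J|<K$,
and at most $3K$ if $|J|=K$. The right half is symmetric.

By Lemma~\ref{lem:budget}, the numbers $p^i_{ab}$ with $d(i)\in J$ sum over
these pairs to at most $2k_J/K$. Subadditivity and concavity of $\eta$ give
\begin{equation}
 \frac1n\sum_{(a,b)}\eta(2np_{ab})
 \le6\sum_K\sum_{J\in\J_K}\frac{K|J|}n\,\eta(g_{K,J}),
 \qquad g_{K,J}=\frac{nk_J}{K^2|J|}.                  \label{eq:scales}
\end{equation}
We have $\eta(g)\le1+\log(1+g)$ for $g\ge1$ and
$\eta(g)\le g(2+\log(1/g))$ for $g\le1$. Consequently
\[
 \eta(g)\lesssim\sum_{r\ge0}\min\{4^{-r}g,1\}
 +\sum_{r\ge0:\ 8^{-r}\ge g}\min\{g,8^{-r}\}.
\]
If $k_J\ge1$ then $g_{K,J}\ge K^{-3}$, so the second sum only involves
$2^r\le K$.

The partitions $\J_K$ are nested. Merging intervals into those of
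$\J_{2^rK}$ gives
\[
 \sum_{J\in\J_K}\min\Bigl\{\frac{4^{-r}k_J}K,\frac{K|J|}n\Bigr\}
 \le2^{-r}\Phi_{2^rK}(S).
\]
If $2^r\le K$, each $J\in\J_K$ splits into intervals of $\J_{K/2^r}$ of
length at least $2^{-r}|J|$. Subadditivity of $x\mapsto\min\{x,c\}$ gives
\[
 \sum_{J\in\J_K}\min\Bigl\{\frac{k_J}K,\frac{8^{-r}K|J|}n\Bigr\}
 \le2^{-r}\Phi_{K/2^r}(S).
\]
Summing over $K$ and $r$ shows that \eqref{eq:scales} is
$\lesssim\sum_K\Phi_K(S)$. With Proposition~\ref{prop:risk} and
\eqref{eq:base}, this proves the risk bound.

It remains to compare the sum with the maximum. Let $i$ be a deepest point
of $S$, and let $H\le d(i)<2H$. Then
\[
 \phi_K\le\Phi_K(S)\le k\phi_K,\qquad\text{where }
 \phi_K=\Phi_K(\{i\})=\min\Bigl\{\frac1K,\frac{K\min\{K,H\}}n\Bigr\}.
\]
When $K$ doubles, the first entry of the minimum halves and the second at
least doubles. Thus, $r$ steps away from its maximizer, $\phi_K$ is at most
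$2^{1-r}$ times its maximum. It follows that
\[
 \sum_K\Phi_K(S)\le2\sum_{r\ge0}\min\{1,k2^{1-r}\}\max_K\Phi_K(S)
 \lesssim\log(2k)\max_K\Phi_K(S).\qedhere
\]
\end{proof}

\section{A lower bound from rare gaps}
The minimax risk is monotone:
\begin{equation}
 \LL_n^*(S')\le\LL_n^*(S)\quad\text{if }S'\subseteq S.  \label{eq:mono}
\end{equation}
Indeed, a rule for $S$ can be conditioned on $X_{S\setminus S'}$, and by the
chain rule this does not increase its risk.

We use laws whose common gaps are odd and whose even gaps are rare. A cell
of even length may then contain two common gaps or one rare gap, and the
rest of the record need not reveal whether that rare gap is possible.

\begin{lemma}\label{lem:lower}
If $2\le H\le K\le\sqrt n$, then
\[
 \LL_n^*(S)\gtrsim\sum_{J\in\J_H,\ |J|=H}
 \min\Bigl\{\frac{k_J}K,\frac{KH}n\Bigr\}.
\]
\end{lemma}
\begin{proof}
The right side is subadditive in $S$. By \eqref{eq:mono} and reversibility,
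we may assume, at the cost of a factor four, that all points of $S$ have the
same parity and are at least $(n+1)/2$. They are then at least $K$.

\emph{The family.} Let $U_K$ be uniform on the odd integers below $K$, and
put $\epsilon=K/n\le1/2$. For $\theta\in\{0,1\}^{\{2,4,\ldots,2K\}}$ let
\[
 \mu_\theta=\frac{\frac12U_K+\frac12U_H+\epsilon\sum_s\theta_s\delta_s}
                 {1+\epsilon\sum_s\theta_s}.
\]
The denominator lies in $[1,2]$, and the mean lies in $[K/8,2K]$.

Factor an arbitrary rule cell by cell from left to right. By the chain rule,
its risk is a sum of nonnegative terms, one for each pair $(a,b)$. The term
for $(a,b)$ is the expectation, on the event that $(a,b)$ is a cell, of the
divergence between the true law of its filling and a law determined by $W$.
Here $W$ consists of $Y$ and the earlier fillings.

Keep only the pairs with $1\le a<b\le n$ whose endpoints both have the
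parity opposite to that of $S$. Let $k_{ab}$ count the $i\in S$ with
$0<i-a<K$ and $0<b-i<H$. We claim that the term for $(a,b)$, averaged over
uniform $\theta$, is
\begin{equation}
 \gtrsim\min\Bigl\{\frac1n,\frac{k_{ab}}{K^2H}\Bigr\}.  \label{eq:pair}
\end{equation}

\emph{One pair.} Assume $k_{ab}\ge1$, so that $s=b-a$ is even and less than
$2K$. Fix all coordinates of $\theta$ except $\theta_s$. The two remaining
laws satisfy
\[
 \mu_1=(1-\gamma)\mu_0+\gamma\delta_s,\qquad \mu_0(s)=0,\qquad
 \epsilon/2\le\gamma\le\epsilon.
\]
Write $P_0,P_1$ for the processes and $m_0$ for the mean of $\mu_0$. Let $G$
be the total $\mu_0$-weight of the nonempty fillings of $(a,b)$. The
fillings with a single one already give $G\ge k_{ab}/(4KH)$.

Under $P_0$ the filling is never empty. Nonempty fillings use only gaps
shorter than $s$, so their weights under $\mu_1$ are no larger than under
$\mu_0$. Under $P_1$ the filling is therefore empty with conditional
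probability $\pi\ge\gamma/(\gamma+G)$. Suppose that, given $W$, the rule
assigns probability $\rho$ to the empty filling. By data processing, the two
conditional divergences sum to at least
\[
 \ell(0,\rho)+\ell(\pi,\rho)=\pi\log(\pi/\rho)-\pi+2\rho\ge\pi\log2.
\]

It remains to bound the overlap of the two laws of $W$. If $x$ has $|x|\ge1$
ones, then \eqref{eq:word} gives
$P_1(x)\ge\frac1{16}(1-\gamma)^{|x|+1}P_0(x)$. Under $P_0$, given that
$(a,b)$ is a cell, the gaps outside $[a,b]$ are independent with law
$\mu_0$. By Wald's identity the conditional mean of $|X_1^n|$ is at most
$2K+1+2(n+2K)/m_0\lesssim n/K$. Since $\gamma\le K/n\le1/2$, Jensen's
inequality and \eqref{eq:cell} give
\[
 \sum_{x:\ (a,b)\text{ is a cell}}\min\{P_0(x),P_1(x)\}\gtrsim G/m_0.
\]
The overlap can only grow on passing from $x$ to $W$. Hence the terms for
$(a,b)$ under $P_0$ and $P_1$ sum to
\[
 \gtrsim\frac{\gamma G}{(\gamma+G)m_0}\gtrsim\frac{\min\{\gamma,G\}}K,
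\]
which proves \eqref{eq:pair}.

\emph{Summation.} For $J\in\J_H$ with $|J|=H$, let $k_{ab}^J\le k_J$ be the
part of $k_{ab}$ coming from depths in $J$. Each pair has $k_{ab}^J>0$ for
at most two such $J$. A point $i\in S$ of depth at least $H$ is counted by
exactly $(K/2)(H/2)$ pairs, so $\sum_{(a,b)}k_{ab}^J=k_JKH/4$. By concavity,
for $k_J\ge1$,
\[
 \sum_{(a,b)}\min\Bigl\{\frac1n,\frac{k^J_{ab}}{K^2H}\Bigr\}
 \ge\sum_{(a,b)}\frac{k_{ab}^J}{k_J}
      \min\Bigl\{\frac1n,\frac{k_J}{K^2H}\Bigr\}
 =\frac14\min\Bigl\{\frac{KH}n,\frac{k_J}K\Bigr\}.
\]
Summing over $J$ and using \eqref{eq:pair} proves the lemma.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Write $\LL=\LL_n^*(S)$. We first show
\begin{equation}
 \LL\gtrsim k/\sqrt n.                                \label{eq:floor}
\end{equation}
For $n<4$, compare the independent Bernoulli processes with parameters $1/3$
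and $2/3$, both of which lie in $\R$. For $n\ge4$, Lemma~\ref{lem:lower}
with $H=2$ and $K=K_0$ accounts for all points of depth at least two. The at
most two points of depth one are covered by \eqref{eq:next},
\eqref{eq:mono} and reversibility. This proves \eqref{eq:floor}.

By \eqref{eq:base} and \eqref{eq:floor}, $\Phi_K(S)\lesssim\LL$ when
$K>\sqrt n$. Let $K\le\sqrt n$. The intervals of length one contribute at
most $k/\sqrt n$ to $\Phi_K(S)$. Those of length $K\ge2$ contribute
$\lesssim\LL$ by Lemma~\ref{lem:lower} with $H=K$.

There remain the intervals $J=[H,2H)$ with $2\le H<K$. For each of them put
$K_*=\sqrt{nk_J/H}\le\sqrt{2n}$. If $K_*<H$, the lemma with both parameters
equal to $H$ gives $k_J/H\lesssim\LL$. Otherwise, apply the lemma with $H$
and a power of two in $[H,\sqrt n]$ comparable to $K_*$. This gives
$\sqrt{k_JH/n}\lesssim\LL$. In either case, with $y_H=KH/n$,
\[
 \min\Bigl\{\frac{k_J}K,\frac{KH}n\Bigr\}
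 \lesssim\frac HK\LL+\min\Bigl\{\frac{\LL^2}{y_H},\,y_H\Bigr\}.
\]
Summed over the powers of two $H<K$, both terms are $O(\LL)$.
\end{proof}

\section{Exact orders}
\begin{proof}[Proof of Theorem~\ref{thm:orders}]
Part (a) is the case $k=1$ of (b). For (b), the depths of $S$ form an
interval $I$ with largest element $d$, and $k/2\le|I|\le\min\{k,d\}$. The
intervals of $\J_K$ meeting $I$ have total length at most $k+2\min\{K,d\}$.
Hence
\[
 \Phi_K(S)\le\min\Bigl\{\frac kK,\frac{Kk}n\Bigr\}
 +2\min\Bigl\{\frac kK,\frac{Kd}n,\frac{K^2}n\Bigr\}.
\]
Summing the geometric series gives the upper bound.

If $k>\sqrt n$, the lower bound is \eqref{eq:floor}. Otherwise let $K$ be
the least power of two with $K\ge\max\{\sqrt{kn/d},(kn)^{1/3}\}$, so that
$K\ge k$. At least $k/4$ points of $S$ have depth at least $d/2$. The
intervals of $\J_K$ containing these depths have length at least
$\min\{K,d/4\}\ge k/8$, so there are at most ten of them. One of them has
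$k_J\ge k/40$, and it also satisfies $K|J|/n\ge k/(4K)$. Therefore
\[
 \Phi_K(S)\gtrsim k/K\asymp\min\{\sqrt{kd/n},(k^2/n)^{1/3}\}.
\]
Together with \eqref{eq:floor}, this proves (b).

For (c), at most $k$ intervals of $\J_K$ have $k_J>0$, and their total
length is at most $n$. Thus $\Phi_K(S)\le\min\{k/K,\,kK^2/n,\,K\}$.
Summation over $K$ gives the upper bound for every $S$.

For the lower bound let $S$ be a uniformly random set of size $k$. By
\eqref{eq:floor} we may assume $n\ge64$. Let $K$ be the least power of two
with $K\ge\max\{n^{1/3},\sqrt k\}$, and put $\beta=K^3/n\ge1$. If $|J|=K$,
then $k_J$ is hypergeometric, with mean $\lambda\le2Kk/n\le2\beta$ and
$\E k_J^2\le\lambda+\lambda^2$. Since $\min\{x,\beta\}\ge x-x^2/(4\beta)$,
\[
 \E\min\{k_J,\beta\}\ge\lambda\Bigl(1-\frac{1+\lambda}{4\beta}\Bigr)
 \ge\frac\lambda4.
\]
As $K\le2\sqrt n\le n/4$, at least half of all positions have depth at least
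$K$. Hence
\[
 \E\,\Phi_K(S)\ge\frac k{8K}\gtrsim\min\{kn^{-1/3},\sqrt k\},
\]
and Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Prior work and scope}
\subsection{Reductions from compression}
The renewal redundancy is due to \cite{cs96}, and Flajolet and Szpankowski
\cite{fs02} found the leading constant of its worst-case version. Han,
Jiang, and Wu \cite{hjw24}, extending \cite{hjw23}, bound the next-symbol
risk by the redundancy plus $O(\log n)$, divided by $n$. Our average over
pivots is a two-sided form of their average over suffixes. Their inequality,
however, has no two-sided form: by Theorem~\ref{thm:orders}(a), it would
fail by a factor of order $n^{1/6}$.

Unbounded memory is needed for such a gap. For a Markov chain of order $r$,
the true conditional law involves only $r$ later symbols. The chain rule
then bounds the risk for one missing symbol by a sum of $r+1$ next-symbol
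risks.

\subsection{Complete-word scores and standard tools}
One could fill a single position by normalizing the $Q_n$-probabilities of
its two completions. The periodic example of \cite[Proposition 1]{cm26}
rules this out here too. For $\mu=\delta_{n^3}$, all observed symbols are
zero with probability tending to one, and the missing symbol is then a one
with vanishing probability. Both completions have types of size one, so the
normalized score is $1/2$. The extra mass on the empty filling in
Algorithm~1 prevents this failure.

The bound $\E(w/v)\le1$ in Lemma~\ref{lem:empty} is the usual step in
analysing Laplace's add-one estimator. Lemma~\ref{lem:lower} uses Assouad's
hypercube method \cite{as83}. Varying the support of the gap law is an idea
already used for renewal lower bounds in \cite{cs96}. The addition here is
that each uncertain atom competes with products of two common atoms.

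\subsection{Two-sided conditional laws}
Verd\'u and Weissman \cite{vw08} introduced erasure entropy, the entropy of
a symbol given both its past and its future. Yu and Verd\'u
\cite{yv06,yv09} gave schemes for bidirectional modelling and consistent
estimators of this entropy. Chazottes, Gallo, and Takahashi \cite{cgt25}
study guessing the values of unobserved symbols in categorical time series.
The recent paper \cite{joint} goes from masked predictors to codes. To our
knowledge, the minimax rate for an interior symbol of a renewal process had
not been studied.

Our results assume that the missing positions are fixed or are chosen
independently of the process. For general sets outside the cases of
Theorem~\ref{thm:orders}, we have not closed the factor $O(\log 2k)$ between
the bounds. We have not determined leading constants or optimized the
running time.

\end{document}
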